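# Summable Step Sizes in Distributed Kiefer–Wolfowitz Optimization of Non-smooth Convex Functions: A Sharp Rate on the Line and a Barrier in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate the distributed randomized-difference algorithm of Wang, Zhao, Hong and Zamani can become when its gains are chosen in advance. The objectives are convex and Lipschitz, the local constraint sets are bounded, and the noise is independent with bounded fourth moments. All lower bounds use Gaussian noise.

For one decision variable and $n$ agents, summable gains depending on the horizon $T$ give a last-iterate objective error of order $\sqrt{\log T/(nT)}$ for large $T$. No deterministic gains do better in the worst case. A single gain sequence cannot guarantee even $o(k^{-1/4})$ at all times $k$.

In higher dimensions, with spherical dithers and regularly intersecting constraints, such gains give error $O(K\log^{3/2}T/\sqrt T)$, where $K$ is the eccentricity of the sublevel sets. In dimension at least three and for $2\le K\le T^{1/4}$, this is optimal up to the logarithm among two-sided differences with feasible centres and problem-independent dithers. That lower bound uses a segment as the feasible set.

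## I. Introduction

Agents in a network often have to minimize a sum of convex costs that they can only measure with noise. The Kiefer–Wolfowitz (KW) recursion [2] and its randomized versions [3], [4] are the simplest methods for this task. They store one vector and update it linearly in the observations, with step sizes $\iota_k$ and difference widths $c_k$ fixed beforehand.

Wang, Zhao, Hong and Zamani [1] combine randomized differences with consensus and local projections. For non-smooth convex costs they take *summable* step sizes, and they state convergence to the minimizer at the mean-square rate $k^{-1/2}$. This cannot hold in general, because summable steps limit how far the objective can move the iterates (Theorem 3(a) below).

The best bounds we know for predetermined dithers on non-smooth problems are much slower. The objective error is $O(T^{-1/4})$ for Lipschitz convex functions [5], also over time-varying networks [6]. Under strong convexity it is $T^{-1/3}$ up to logarithms [7]. Hu et al. [8] prove that $T^{-1/4}$ cannot be improved by an analysis that uses only the bias and variance of the estimator. Their bound concerns an abstract oracle and leaves open what actual differences can achieve.

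Rates near $T^{-1/2}$ are known for methods that adapt their search geometry to the observations [9], [10]. Carpentier et al. [11] recently attained $O(T^{-1/2})$ on the line with a purpose-built algorithm.

We ask how much of the rate announced in [1] can be recovered with predetermined gains. Our contributions, under the hypotheses of Section III, are as follows.

- **(a)** On the line, the unchanged algorithm of [1] with summable, horizon-dependent gains has error of order $\sqrt{\log T/(nT)}$ on every Lipschitz convex problem. The leading constant does not depend on the network. A matching lower bound holds for all deterministic gains.
- **(b)** Any rate $O(k^{-\alpha})$ with $\alpha>1/3$ on the single function $\max\{x,-x/3\}$ forces summable steps. No fixed gain sequence has worst-case error $o(k^{-1/4})$, so knowing the horizon changes the exponent.
- **(c)** In higher dimensions we bound the error of spherical dithers by the eccentricity of the sublevel sets. In dimension at least three, examples on a segment match this bound up to logarithms for all problem-independent dithers. Similar examples exclude the mean-square rate $T^{-1/2}$ in every dimension at least two, even under strong convexity.

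Halving a smoothing radius in stages is the idea of graduated optimization [12]. The proof of Theorem 4 compares with past iterates and chains the best times of successive stages, following [13], [14]. Lemma 2 is a perturbed form of the linear convergence of constrained consensus [15], [16].

Section II gives preliminaries and the problem. Section III describes the algorithm and hypotheses. Section IV contains the results, Section V gives examples, and Section VI concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$ and $\|\cdot\|$ for that of a vector stacked over the agents. A bar denotes the average over agents, and $P_X$ is the projection onto $X$. For a scalar convex function, $f'$ is the right derivative. The positive constants $c,C$ may change from line to line.

## II. Mathematical Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

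*Martingales.* If $M$ martingale differences each have $L^4$ norm at most $v$, then their largest partial sum in absolute value has $L^4$ norm at most $Cv\sqrt M$. This follows from the Doob and Burkholder inequalities and also holds conditionally.

*Two-point bounds* [17]. Suppose two experiments differ only in the conditional means of observations with $N(0,\sigma^2)$ noise. Their Kullback–Leibler (KL) divergence is the expected sum of squared mean differences, divided by $2\sigma^2$. Their total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If two nonnegative losses always sum to at least $\ell$, their expectations in the respective experiments sum to at least $\ell(1-\mathrm{TV})$.

*Smoothing.* Let $f$ be convex and 1-Lipschitz, and put $f_c(x)=\mathbb Ef(x+cB)$ with $B$ uniform in the unit ball. Then $f_c$ is convex, 1-Lipschitz and nondecreasing in $c$, and $f\le f_c\le f+c$. For $\Delta$ uniform on the unit sphere, $\nabla f_c(x)=(m/c)\,\mathbb E[f(x+c\Delta)\Delta]$ [5].

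### B. Problem Formulation

The agents seek
$$F^*=\min_{x\in X}F(x),\qquad F=\frac1n\sum_{i=1}^nf^i,\qquad X=\bigcap_{i=1}^nX_i .$$
Agent $i$ knows $X_i$, observes noisy values of $f^i$, and holds an estimate $\xi_k^i$. We measure the error by
$$\mathcal E_k=\max_i\mathbb E\big[\,|F(\xi_k^i)-F^*|+\operatorname{dist}(\xi_k^i,X)\big].$$
If $F$ is strongly convex on $X$, the mean-square distance to the minimizer is $O(\mathcal E_k)$ under Hypothesis 1 below.

## III. Distributed Algorithm and Hypotheses

### A. The Algorithm and the Staircase Gains

**Algorithm 1** (two-sided differences [1]). Start from deterministic $\xi_0^i\in X_i$. For $k\ge0$, compute
$$x_k^i=\sum_jw_k^{ij}\xi_k^j,\qquad 
d_k^i=\frac{f^i(x_k^i+c_k\Delta_k^i)-f^i(x_k^i-c_k\Delta_k^i)+\epsilon_k^i}{2c_k}\,V_k^i,$$
$$\xi_{k+1}^i=P_{X_i}(x_k^i-\iota_kd_k^i).$$

The gains $\iota_k,c_k$ are positive and deterministic. We consider two dithers.

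- The *reciprocal dither* of [1] has independent coordinates with $1/b\le|\Delta^{ip}_k|\le a$ and $\mathbb E[1/\Delta_k^{ip}]=0$. Here $a,b\ge1$ and $V_k^{ip}=1/\Delta_k^{ip}$.
- The *spherical dither* has $\Delta_k^i$ uniform on the unit sphere and $V_k^i=m\Delta_k^i$.

For a horizon $T$, put $J=\lceil2\log_2T\rceil$, $N=\lfloor T/J\rfloor$ and $r_j=2^{-j}$. Stage $j\ge0$ consists of the times $jN\le k<(j+1)N$. The *staircase gains* with parameter $\theta$ are
$$c_k=r_j,\qquad \iota_k=\theta r_j^2\qquad\text{during stage }j.\tag{1}$$
The series $\sum\iota_k$ and $\sum\iota_k^2/c_k^2$ both converge.

### B. Hypotheses and Technical Lemmas

**Hypothesis 1.** Each $f^i$ is convex and 1-Lipschitz on $\mathbb R^m$. Each $X_i$ is a closed convex subset of the unit ball, and $X\ne\emptyset$.

**Hypothesis 2.** The matrices $(w_k^{ij})$ are deterministic and doubly stochastic. Their diagonal entries and all their positive entries are at least $\eta>0$. The union of any $\kappa$ consecutive communication graphs is strongly connected.

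**Hypothesis 3.** All dither vectors and noise variables are mutually independent, with $\mathbb E\epsilon_k^i=0$ and $\mathbb E|\epsilon_k^i|^4\le3\sigma^4$. By *Gaussian noise* we mean $\epsilon_k^i\sim N(0,\sigma^2)$ with $\sigma>0$.

**Hypothesis 4.** On the unit ball, $\operatorname{dist}(x,X)\le\gamma\max_i\operatorname{dist}(x,X_i)$.

Hypotheses 1–3 are assumed throughout. Hypothesis 4 holds automatically, with $\gamma=1$, when $m=1$ or when all the $X_i$ coincide.

Except in Theorem 3 and Lemma 5, unspecified constants and the meaning of "large $T$" depend only on $n,m,\eta,\kappa,\gamma,a,b,\sigma$. Let $\mathcal F_k$ be the history before iteration $k$.

**Lemma 1.** For $m=1$ and the reciprocal dither,
$$\mathbb E[d_k^i\mid\mathcal F_k]=\mathbb E\big[(f^i)'(x_k^i+c_kZ)\mid\mathcal F_k\big],$$
where $Z$ is symmetric and independent of $\mathcal F_k$, with $|Z|\le a$ and $\mathbb P(Z\ge1/(2b))\ge1/4$. For the spherical dither, $\mathbb E[d_k^i\mid\mathcal F_k]=\nabla f^i_{c_k}(x_k^i)$.

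*Proof.* A difference quotient is the average of the derivative, so we may take $Z=U|\Delta_k^i|$ with $U$ uniform on $[-1,1]$. The second claim follows from the smoothing identity and symmetry. ∎

Put $z_k=P_X(\bar\xi_k)$ and $\rho_k=(\sum_i|\xi_k^i-z_k|^2)^{1/2}$.

**Lemma 2.** Under Hypothesis 4 there is $q\in(0,1)$ such that, for any gains,
$$\rho_k\le Cq^k+C\sum_{l<k}q^{k-l}\iota_l\|d_l\|.\tag{2}$$
For the gains (1) with $1/N\le\theta\le1$ and large $T$,
$$\rho_k\le C\theta c_k\Big(1+\sum_{l<k}q^{(k-l)/2}c_l\|d_l\|\Big),\qquad \mathbb E\rho_k^2\le C\theta^2c_k^2\qquad(k\ge N),\tag{3}$$
$$\mathbb E|\xi_k^i-z_{JN}|\le C/T\qquad(k\ge JN).\tag{4}$$

The proof is in Appendix A.

## IV. Main Results

We first determine the best rate on the line. We then treat gains that do not depend on the horizon, and finally higher dimensions.

### A. The Sharp Rate on the Line

**Theorem 1.** Let $m=1$ and use the reciprocal dither. There are $\nu,C_1>0$, depending only on $a,b$, such that the gains (1) with $\theta=\nu\sqrt{n/N}/(1+b\sigma)$ satisfy
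$$\mathcal E_k\le C_1(1+\sigma)\sqrt{\frac{\log T}{nT}}+C\,\frac{\log^2T}{T}$$
for large $T$ and all $k\ge T$.

The proof rests on a tail estimate. Put $\beta=1/(16b)$ and define the event
$$\mathcal G=\{2\rho_k+\iota_k\|d_k\|\le\beta c_k\ \text{ for all }N\le k<JN\}.$$

**Lemma 3.** If $\nu$ is small enough and $T$ is large, then for every integer $s\ge1$,
$$\mathbb P\big(F(z_{JN})-F^*>h_s,\ \mathcal G\big)\le4\cdot8^{-s},\qquad h_s=\frac{352a^2\,4^s}{N\theta}.$$

The proof is in Appendix B. The idea is that a difference of width $r$ detects the edge of a sublevel interval before the iterate reaches it. It therefore pushes the iterate a distance of order $r$ inside. The noise of all later stages is also of order $r$, with a small constant. Each of about $s$ stages thus has a good chance of keeping the iterate inside until the end.

*Proof of Theorem 1.* The variables $c_l\|d_l\|$ have bounded fourth moments. By (3), $\mathcal G$ holds if $c_l\|d_l\|\le c/\theta$ for all $l<T$. Hence
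$$\mathbb P(\mathcal G^c)\le CT\theta^4\le C\log^2T/T .$$
Since $0\le F(z_{JN})-F^*\le2$, Lemma 3 gives
$$\mathbb EF(z_{JN})-F^*\le h_1+\sum_{s\ge1}4\cdot8^{-s}h_{s+1}+2\mathbb P(\mathcal G^c)\le\frac{7040a^2}{N\theta}+\frac{C\log^2T}{T}.$$
Substitute the value of $\theta$ and apply (4). ∎

**Remark 1.** The same order in $T$ holds in every dimension if the $f^i$ are sums of functions of single coordinates and the $X_i$ are boxes. Cross terms have mean zero because $\mathbb E[1/\Delta_k^{ip}]=0$. Each coordinate therefore satisfies Lemma 1, and the proof applies with $1+b\sigma$ replaced by $ab\sqrt m+b\sigma$.

The next theorem shows that the logarithm cannot be removed.

**Theorem 2.** Let $m=1$ and $X_i=[-1,1]$, with the reciprocal dither and Gaussian noise. For large $T$, every network, every initialization and all deterministic positive gains, there is a convex 1-Lipschitz $f$ such that the choice $f^1=\dots=f^n=f$ gives
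$$\mathcal E_T\ge\frac{\sigma}{480}\sqrt{\frac{\log_2T}{nT}} .$$

For $r,\lambda>0$, let $f_\pm$ have slope $-\lambda$ on $(-\infty,-r)$, slope $\pm\lambda/3$ on $(-r,r)$, and slope $\lambda$ on $(r,\infty)$. Its minimizer is $\mp r$. Put $D_\pm(x,u)=f_\pm(x+u)-f_\pm(x-u)$. For $u>0$, this is nondecreasing and $2\lambda$-Lipschitz in $x$.

**Lemma 4.** If $u>2r$, then $D_-(x+r,u)\ge D_+(x,u)$ for all $x$.

*Proof.* The function $f_-'(t)-f_+'(t-r)$ equals $2\lambda/3$ on $(-r,0)$ and on $(r,2r)$. It equals $-2\lambda/3$ on $(0,r)$ and vanishes outside $[-r,2r]$. An interval of length $2u$ that meets $(0,r)$ contains one of the two positive pieces. So the integral over any interval of length $2u$ is nonnegative. ∎

*Proof of Theorem 2.* **Choosing a scale.** Let $u_k^i=c_k|\Delta_k^i|$. For each $u>0$, the sum of $(u/r)^2\mathbf 1\{u\le2r\}$ over dyadic $r$ is less than 6. Hence some $r=2^{-j}\in[T^{-1/4},1]$ satisfies
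$$\sum_{k<T}\sum_i\mathbb E\big[(u_k^i/r)^2\,\mathbf 1\{u_k^i\le2r\}\big]\le\frac{24nT}{\log_2T}.\tag{5}$$
Set $\delta=(\sigma/20)\sqrt{\log_2T/(nT)}$ and $\lambda=\delta/r$. Then $\lambda\to0$ uniformly over the gains.

We compare the run on $f_+$, the run on $f_-$, and a hybrid run. The hybrid receives noisy differences of $f_+$ when $u_k^i\le2r$, and of $f_-$ otherwise.

**The hybrid and $f_-$.** We have $|D_+-D_-|\le4\lambda u/3$. By (5), the KL divergence between these two runs is at most $\frac89\cdot\frac{24}{400}$. Their total variation distance is therefore less than $1/4$.

**The hybrid and $f_+$.** Call iteration $k$ *large* if $b\lambda\iota_k>c_k$. In a large iteration, condition on the past and on the current dithers. The points before projection are then independent Gaussians with standard deviations
$$\frac{\iota_k\sigma}{2u_k^i}\ge\frac{\sigma}{2ab\lambda}.$$
Since $|x_k^i|\le1$ and $|D_\pm(x,u)|\le3\lambda$ for $|x|\le1$, each mean is within $(2ab+3)\lambda/\sigma=o(1)$ standard deviations of zero.

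We can therefore couple the two runs so that, with probability $1-o(1)$, they agree just after the last large iteration before $T$. If there is no large iteration, they agree at time 0. From then on, give them the same dithers and noise.

In the remaining iterations the maps $x\mapsto x-\iota_kD_\pm(x,u_k^i)/(2u_k^i)$ are nondecreasing. By Lemma 4 and the monotonicity of $D_+$, the hybrid's difference at $x+r$ is at least $D_+(x,u_k^i)$. Hence the descent step preserves the relation
$$\xi^{i,\mathrm{hybrid}}\le\xi^{i,+}+r\qquad\text{for all }i.$$
Averaging and projection preserve it as well.

**Conclusion.** For large $T$, the two comparisons give
$$\mathbb P_+(\xi_T^1>-r/2)+\mathbb P_-(\xi_T^1\le r/2)\ge\tfrac12 .$$
On each of these events the corresponding objective error is at least $\lambda r/6=\delta/6$. One of the two functions therefore has $\mathcal E_T\ge\delta/24$. ∎

### B. Gains That Do Not Depend on the Horizon

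Let $\phi(x)=\max\{x,-x/3\}$.

**Theorem 3.** Let $m=1$ and $X_i=[-1,1]$, with the reciprocal dither and Gaussian noise. Fix the network, the initialization and one gain sequence, and give all agents the same objective.

- **(a)** If $\sum_{l<k}\iota_l\le\Lambda$, one of the objectives $\pm x/(1+2\Lambda)$ has $\mathcal E_k\ge1/(2+4\Lambda)$.
- **(b)** If $\mathcal E_k=O(k^{-\alpha})$ on $\phi$ for some $\alpha>1/3$, then $\sum_k\iota_k<\infty$.
- **(c)** The supremum of $\mathcal E_k$ over convex 1-Lipschitz objectives is not $o(k^{-1/4})$.

**Lemma 5.** Suppose $\mathcal E_k=O(k^{-1/4})$ on $\phi$, and put $R=1/T+\max_{T\le k\le2T}\mathcal E_k$. For large $T$, with $C$ independent of $T$,
$$\sum_{T\le k<2T}\iota_k\le C\big(R+\sqrt{TR^3}+TR^3\big).$$

The proof is in Appendix C.

*Proof of Theorem 3.* (a) Let $\lambda=1/(1+2\Lambda)$, and run the algorithm on $\pm\lambda x$ with the same randomness. Averaging and projection are nonexpansive in the maximum norm, so the runs differ by at most $2\lambda\Lambda\le1$. Their objective errors sum to $\lambda(2+\xi_k^{i,+}-\xi_k^{i,-})\ge\lambda$.

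(b) Sum Lemma 5 over dyadic $T$.

(c) Suppose the supremum is $o(k^{-1/4})$. Summing Lemma 5 over dyadic $T$ gives $\sum_{l<k}\iota_l=o(k^{1/4})$. This contradicts (a). ∎

### C. Higher Dimensions

Let $S_h=\{x\in X:F(x)\le F^*+h\}$.

**Definition 1.** The problem has *eccentricity at most $K$ above level $h_0\ge0$* if, for every $h>h_0$, we have $F\le F^*+h$ on some ball of radius $\operatorname{diam}(S_h)/K$ centred in $X$.

On the line every problem has eccentricity at most 2 above level 0, whatever its kinks.

**Theorem 4.** Assume Hypothesis 4 and use the spherical dither. Let $T$ be large, and let the eccentricity above level $h_0$ be at most $K\in[1,\sqrt N]$. Then the gains (1) with $\theta=K/\sqrt N$ give
$$\mathcal E_k\le h_0+CK\,\frac{\log^{3/2}T}{\sqrt T}\qquad\text{for all }k\ge T.$$

Normalize $F^*=0$ and fix a minimizer $x^*$. Let $u_j$ minimize $F_{r_j}$ over $X$. Put $\mu_j=F_{r_j}(u_j)$ and $M_j=\max\{\mu_j,h_0\}$. The sequence $\mu_j$ is nonincreasing, with $0\le\mu_j\le r_j$.

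**Lemma 6.** For each $z\in X$ there is $u\in X$, depending continuously on $z$, such that
$$|u-z|\le2Kr_j,\qquad F_{r_{j+1}}(u)-M_{j+1}\le F_{r_j}(z)-M_j .$$

*Proof.* If $\mu_j\le h_0$, take $u=z$. Otherwise let $H=F_{r_j}(z)\ge\mu_j$, $t=\mu_j/H$ and $u=(1-t)z+tu_{j+1}$. Convexity gives $F_{r_{j+1}}(u)\le H-\mu_j+\mu_{j+1}$, which implies the second inequality.

For $h_0<h<\mu_j$ we have $\operatorname{diam}S_h<Kr_j$. Otherwise the centre of the ball in Definition 1 would satisfy $F_{r_j}\le h<\mu_j$. By convexity, $x^*+(h/H)(S_H-x^*)\subset S_h$. Letting $h\uparrow\mu_j$ shows that $S_H$ lies within distance $Kr_j/t$ of $x^*$. Both $z$ and $u_{j+1}$ belong to $S_H$, so $|u-z|\le2Kr_j$. ∎

*Proof of Theorem 4.* Let $k\ge N$, and let $u\in X$ be $\mathcal F_k$-measurable. We identify $u$ with $(u,\dots,u)$. Projection and averaging do not increase the distance to $u$. Expanding the descent step and using Lemma 1, convexity and (3), we obtain
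$$\mathbb E\|\xi_{k+1}-u\|^2\le\mathbb E\|\xi_k-u\|^2-2n\iota_k\,\mathbb E\big[F_{c_k}(z_k)-F_{c_k}(u)\big]+C\theta\iota_k.\tag{6}$$
The last term covers $\iota_k^2\mathbb E\|d_k\|^2$ and the cost $2\sqrt n\,\iota_k\mathbb E\rho_k$ of replacing each $x_k^i$ by $z_k$.

Let $k_j$ be a deterministic time in stage $j$ that minimizes $\mathbb EF_{r_j}(z_k)$. Put $e_j=\mathbb EF_{r_j}(z_{k_j})-M_j$. Summing (6) over stage 1 with $u=u_1$ gives $e_1\le C\theta$.

Now let $j\ge1$, and sum (6) from $k_j$ to the end of stage $j$ with $u=z_{k_j}$. The expected objective differences are nonnegative, and $N\theta^2=K^2$. Hence
$$\mathbb E\|\xi_{(j+1)N}-z_{k_j}\|^2\le CK^2r_j^2 .$$
The same bound, with a larger constant, holds for the point $u$ that Lemma 6 assigns to $z_{k_j}$. Summing (6) over stage $j+1$ with this $u$ gives
$$e_{j+1}\le e_j+\frac{CK^2}{N\theta}=e_j+C\theta .$$
Therefore $\mathbb EF(z_{k_J})\le h_0+r_J+CJ\theta$. Apply (4) at times $k_J$ and $k$ to finish. ∎

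The converse covers more than Algorithm 1. A *predetermined-dither procedure* makes $nT$ observations
$$f(x_l+U_l)-f(x_l-U_l)+\epsilon_l$$
with Gaussian noise, and returns $\hat x\in X$. The joint law of the $U_l$ is arbitrary, but it does not depend on $(f,X)$, and the $U_l$ are independent of the noise. The centres $x_l\in X$ and the output may depend arbitrarily on $X$, the dithers and earlier observations.

When $f^i=f$ and $X_i=X$, this class contains Algorithm 1 with any network, any step sizes, and any problem-independent widths and dither law.

**Theorem 5.** Let $m\ge2$ and $p=\min\{m-1,2\}$. For large $T$ and every predetermined-dither procedure, each of the following holds for some segment $X$ and some convex 1-Lipschitz $f$.

- **(a)** Given $2\le K\le T^{1/(2+p)}$, the eccentricity above level 0 is at most $K$, and
$$\mathbb Ef(\hat x)-\min_Xf\ge c\sqrt{K^p/T}.$$
- **(b)** The function $f$ is $\frac14$-strongly convex on $X$, and
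$$\mathbb E|\hat x-x^*|^2\ge cT^{-2/(4+p)}.$$

*Proof.* For a unit vector $e$, put $X=[-e,e]$, $y(x)=\langle e,x\rangle$ and $v(x)=|x-y(x)e|$. We use pairs
$$f_\pm(x)=\max\{Lv(x),\varphi_\pm(y(x))\}.$$
For $x\in X$, both query points $x\pm U$ have transverse distance $v(U)$. Let $\Gamma_e(U)$ be the largest difference between the two observation means over centres $x\in X$. In both parts we will have
$$\Gamma_e(U)\le A\min\{|U|,\ell\}\,\mathbf 1\{v(U)\le t\}.\tag{7}$$

For $e$ uniform on the sphere and $U\ne0$, we have $\mathbb P(v(U)\le t)\le C(t/|U|)^p$. The average of $\Gamma_e(U)^2$ over $e$ is therefore at most $CA^2t^p\ell^{2-p}$. Since the dither law does not depend on $e$, some $e$ satisfies
$$\mathrm{KL}\le CTA^2t^p\ell^{2-p}.\tag{8}$$

(a) Take $\delta=c\sqrt{K^p/T}$ with $c\le1$. Put $L=K\delta\le1$ and
$$\varphi_\pm(y)=\delta\max\{1\pm y,\ 2|y|-2\}.$$
These functions are $2\delta$-Lipschitz. They agree for $|y|\ge3$ and are at most $4\delta$ elsewhere. So (7) holds with $A=8\delta$, $\ell=1$ and $t=4/K$. By (8), $\mathrm{TV}\le1/2$ when $c$ is small.

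On $X$ the two objective errors sum to $2\delta$, so one of them has expectation at least $\delta/2$. Finally, $\operatorname{diam}S_h\le h/\delta$ and $f_\pm$ is $K\delta$-Lipschitz. Balls centred at the minimizer therefore verify Definition 1.

(b) Take $\delta=cT^{-1/(4+p)}\le1/3$, $L=1$ and
$$\varphi_\pm(y)=\tfrac14\max\{\tfrac12(y\mp\delta)^2,\ y^2-\delta^2\}\qquad(|y|\le1),$$
extended by tangent lines outside $[-1,1]$. These functions are $\frac14$-strongly convex on $[-1,1]$, with minimizers $\pm\delta$. They agree for $|y|\ge3\delta$. Elsewhere they lie in $[0,2\delta^2]$ and have slopes at most $3\delta/2$ in absolute value.

Thus (7) holds with $A=6\delta$, $\ell=\delta$ and $t=2\delta^2$. By (8), $\mathrm{KL}\le CT\delta^{4+p}$, so $\mathrm{TV}\le1/2$ when $c$ is small. The squared distances to the two minimizers sum to at least $2\delta^2$, and the two-point bound applies. ∎

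## V. Examples

**Example 1.** The steps $\iota_k=k^{-3/2}$, $k\ge1$, recommended in [1] have sum less than $2.62$. By Theorem 3(a), at every time one of the two objectives $\pm x/6.24$ has error above $0.08$. Adding a kink beyond the queried region makes these objectives non-smooth without changing the runs.

**Example 2.** For a 1-Lipschitz objective, $F\le F^*+h$ on the ball of radius $h$ around a minimizer. Theorems 4 and 5 then give the following orders of the objective error for $m\ge3$.

| Objective on $X$ | Eccentricity above $h_0$ | Upper bound | Worst-case lower bound |
|---|---|---|---|
| Convex | $2/h_0$ | $T^{-1/4}\log^{3/4}T$ | $T^{-1/4}$ |
| $\frac14$-strongly convex | $O(h_0^{-1/2})$ | $T^{-1/3}\log T$ | $T^{-1/3}$ |
| $F-F^*\ge\mu\lvert x-x^*\rvert$, fixed $\mu\in(0,1]$ | $2/\mu$ | $T^{-1/2}\log^{3/2}T$ | not considered |

## VI. Conclusions

Summable step sizes do not give convergence on all non-smooth convex problems. Tuned to the horizon, however, they give the algorithm of [1] the error $\sqrt{\log T/(nT)}$ on the line, and no deterministic gains improve this order. Without knowledge of the horizon, the worst-case exponent cannot exceed $1/4$.

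In dimension at least three, the best error of predetermined two-sided dithers with feasible centres is $K/\sqrt T$ up to logarithms, for eccentricity $2\le K\le T^{1/4}$. This lower bound does not cover dithers adapted to the feasible set. In the plane, our bounds leave a gap between $\sqrt{K/T}$ and $K/\sqrt T$.

## Appendix

### A. Proof of Lemma 2

Let $\mathcal X=\{(u,\dots,u):u\in X\}$, so that $\rho_k=\operatorname{dist}(\xi_k,\mathcal X)$. An iteration with $d_k=0$ is nonexpansive and fixes each point of $\mathcal X$.

Apply $\kappa$ such iterations to $\xi\in\prod_iX_i$. Let $\delta^2$ be the total decrease in squared distance to the point of $\mathcal X$ nearest to $\xi$. By double stochasticity and the projection inequality, each iteration contributes at least
$$\sum_{i,j}w^{ij}|\xi^j-x^i|^2+\sum_i|P_{X_i}(x^i)-x^i|^2 ,$$
evaluated at its current states. Hence each state moves by $O(\delta)$ per iteration, and the ends of each active edge are $O(\delta)$ apart.

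By connectivity, all components of the initial $\xi$ are $O(\delta)$ apart. Hypothesis 4 then gives $\operatorname{dist}(\xi,\mathcal X)\le C\delta$. So these $\kappa$ iterations contract the distance to $\mathcal X$ by a fixed factor $q_0<1$.

For the actual iterates, nonexpansiveness gives
$$\rho_{k+\kappa}\le q_0\rho_k+\sum_{l=k}^{k+\kappa-1}\iota_l\|d_l\|,\qquad \rho_{k+1}\le\rho_k+\iota_k\|d_k\| .$$
Iterating proves (2).

For large $T$ we have $q^{N/2}\le\min\{1/2,\theta\}$. Then $c_l\le2q^{-(k-l)/2}c_k$ for $l<k$, and $q^k\le\theta c_k$ for $k\ge N$. This proves (3), because $c_l\|d_l\|$ has bounded second moments.

Finally, for $k\ge JN$,
$$\mathbb E|\xi_k^i-z_{JN}|\le\mathbb E\rho_{JN}+\sum_{l\ge JN}\iota_l\mathbb E\|d_l\|\le C\theta N2^{-J}\le C/T .\qquad∎$$

### B. Proof of Lemma 3

Translate a minimizer to 0, so that all states lie in $[-2,2]$. Fix $s$ and write $h=h_s$. By reflection, it suffices to bound by $2\cdot8^{-s}$ the part of the event on which $z_{JN}>0$.

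That part is empty unless some $y\in X$ with $y>0$ has $F(y)-F^*=h$. It then implies $\bar\xi_{JN}>y$. Convexity and the Lipschitz condition give
$$F'(0)\ge0,\qquad F'(y)\ge h/y,\qquad h\le y\le2 .$$

**Step 1: Drift and noise.** Write
$$\bar\xi_{k+1}=\bar\xi_k-\iota_kg_k+\zeta_k+p_k .$$
Here $g_k=\mathbb E[\bar d_k\mid\mathcal F_k]$, the $\zeta_k$ are martingale differences, and $p_k$ is the average displacement caused by projection.

Let $A_jr_j$ be the largest absolute sum of consecutive $\zeta_k$ within stage $j$. Separating the agents splits this stage into $nN$ martingale differences, each with conditional $L^4$ norm at most $2\theta r_j(1+b\sigma)/n$. Thus $\mathbb E[A_j^4\mid\mathcal F_{jN}]$ is at most an absolute constant times $\nu^4$. Choose $\nu$ so that
$$\mathbb E[A_j^4\mid\mathcal F_{jN}]\le\beta_0^4/56,\qquad\beta_0=\beta(1-2^{-1/8}).\tag{9}$$

Now work on $\mathcal G$, in a stage $1\le j<J$. The points $x_k^i$, $x_k^i-\iota_kd_k^i$ and $\bar\xi_{k+1}$ are all within $\beta r_j$ of $\bar\xi_k$. Applying Lemma 1 to each agent and averaging gives three facts.

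1. If $\bar\xi_k\ge2ar_j$, then $g_k\ge F'(0)\ge0$. Also $p_k\le0$, since all points before projection are nonnegative and $0\in X_i$.
2. If $\bar\xi_k\ge y+2ar_j$, then $g_k\ge F'(y)\ge h/y$.
3. If $\bar\xi_k\ge\max\{2ar_j,\ y-4\beta r_j\}$, then $g_k\ge\frac34F'(0)+\frac14F'(y)\ge h/(4y)$.

Define $j_1\ge1$ by $y/(8a)<r_{j_1}\le y/(4a)$, and put $j_2=j_1+s$. Since $y\ge h_s$, we have $r_{j_2}\ge1/(N\theta)>r_J$. Hence $j_2<J$.

Set $B_j=y+2ar_j$ for $j<j_1$, and $B_j=y-4\beta r_j$ for $j\ge j_1$. Whenever $\bar\xi_k\ge B_j$ in stage $j$, we have $g_k\ge h/(4y)$ and $p_k\le0$.

Let $Y_j=\bar\xi_{jN}$. Considering the last time in stage $j$, if any, at which $\bar\xi_k<B_j$, we obtain
$$Y_{j+1}\le\max\Big\{Y_j-\frac{N\theta hr_j^2}{4y},\ B_j+\beta r_j\Big\}+A_jr_j.\tag{10}$$

**Step 2: The iterate keeps up with the barriers.** Let $\omega_j=2^{s+j_2-j}$, and let $\mathcal A$ be the event that $A_j\le\omega_j$ for $1\le j\le j_2$. By (9) and Markov's inequality, $\mathbb P(\mathcal A^c)\le8^{-s}$. We claim that on $\mathcal A\cap\mathcal G$,
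$$Y_{j+1}\le B_j+(\beta+A_j)r_j\qquad(1\le j\le j_2).\tag{11}$$

The definitions of $h_s$ and $j_1$ give $N\theta hr_j^2/(4y)\ge11a\omega_jr_j$. For $j=1$, we have $Y_1-B_1\le5r_1$. If (11) holds for $j-1$, then
$$Y_j-B_j\le(4a+3+4\omega_j)r_j\le11a\omega_jr_j .$$
In both cases the first entry of the maximum in (10) is at most $B_j$. This proves (11) by induction.

**Step 3: Some stage has little remaining noise.** Call $j$ *quiet* if $\sum_{i\ge0}2^{-i}A_{j+i}\le\beta$. If $j$ is not quiet, then $A_{j+i}>\beta_02^{7i/8}$ for some $i\ge0$.

Suppose no $j\in[j_1,j_2]$ is quiet. Start at $j_1$, choose such an $i$, move to $j_1+i+1$, and repeat until $j_2$ is passed. This produces integers $i_1,\dots,i_t$ with $\sum_l(i_l+1)>s$, and the corresponding exceedances occur in strictly increasing stages.

By (9) and successive conditioning, each specified list has probability at most $\prod_l(2^{-7i_l/2}/56)$. Therefore
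$$\mathbb P(\text{no quiet }j\in[j_1,j_2])\le8^{-s}\sum_{t\ge1}\Big(\frac1{56}\sum_{i\ge0}8^{i+1}2^{-7i/2}\Big)^t\le8^{-s},$$
since the bracket is less than $1/2$.

**Step 4: Conclusion.** Suppose $\mathcal A\cap\mathcal G$ holds and $j\in[j_1,j_2]$ is quiet. Then (11) gives $Y_{j+1}\le y-2\beta r_j$. In all later stages, fact 1 applies whenever $\bar\xi_k\ge y/2$. Considering the last visit below $y/2$, if any, gives
$$Y_J\le\max\{y-2\beta r_j,\ y/2+\beta r_j\}+\beta r_j<y .$$
Hence $\mathbb P(Y_J>y,\ \mathcal G)\le2\cdot8^{-s}$. ∎

### C. Proof of Lemma 5

Put $s_k=\iota_k/c_k$, and note that $\mathbb E|\xi_k^i|\le3\mathcal E_k$. Since $\phi(x)=\frac23|x|+\frac13x$, its noise-free difference quotient $Q_k^i$ satisfies
$$|Q_k^i|\le1,\qquad|Q_k^i-\tfrac13|\le b|x_k^i|/c_k.\tag{12}$$

**Step 1: Individual steps are small.** Given the past and the current dither, the point $\hat\xi$ of agent $i$ before projection is Gaussian, with standard deviation at least $\sigma s_k/(2a)$. Hence $\mathcal E_{k+1}\ge c\min\{1,s_k\}$, and $s_k\le C\mathcal E_{k+1}$ for large $k$. By (12),
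$$\iota_k/3\le|\hat\xi|+(1+bs_k)|x_k^i|+bs_k|\epsilon_k^i| .$$
Replace $\hat\xi$ by $\xi_{k+1}^i$ on the right. With positive probability the resulting expression is at most $C(\mathcal E_k+\mathcal E_{k+1})<1$, and on that event $\hat\xi=\xi_{k+1}^i$. Therefore
$$\iota_k+s_k\le C(\mathcal E_k+\mathcal E_{k+1})=O(k^{-1/4}).\tag{13}$$

**Step 2: Projections can be ignored.** By (2), (13) and eighth moments, $2\rho_k+\iota_k\|d_k\|\le1/4$ outside an event of probability $O(k^{-2})$. When this holds and some projection is active, all agents' points before and after projection lie on the same side of $[-1/2,1/2]$.

So for a fixed smooth $\psi$ supported in $(-1/2,1/2)$,
$$\mathbb E\psi(\bar\xi_{k+1})=\mathbb E\psi(\bar\xi_k-\iota_k\bar Q_k-\chi_k)+O(k^{-2}).$$
Given the past and the current dithers, $\chi_k$ is a centred Gaussian with variance $v_k\in[cs_k^2,Cs_k^2]$.

**Step 3: Two balance inequalities.** For $T\le k<2T$, Taylor's formula, (12) and (13) give
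$$\mathbb E\psi(\bar\xi_{k+1})-\mathbb E\psi(\bar\xi_k)
=-\psi'(0)\Big(\frac{\iota_k}3+O(Rs_k)\Big)+\frac{\psi''(0)}2\mathbb Ev_k+O(R\iota_k+Rs_k^2+k^{-2}).$$
Let $\Lambda$, $\Sigma_1$ and $\Sigma_2$ be the sums of $\iota_k$, $s_k$ and $s_k^2$ over this window. The left side telescopes to $O(R)$.

Take first $\psi(x)=x$ near zero, and then $\psi(x)=x^2$ near zero. Since $R\to0$ and $\Sigma_2\le\Sigma_1$, we obtain
$$\Lambda\le CR(1+\Sigma_1),\qquad\Sigma_2\le CR(1+\Lambda).$$
Together with $\Sigma_1\le\sqrt{T\Sigma_2}$, these give $\Lambda\le CR+C\sqrt{TR^3(1+\Lambda)}$. Solving for $\Lambda$ proves the lemma. ∎
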